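# The Privacy Curve from Two Geometric Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the representation theorem behind the saddle-point accountant of Alghamdi et al. (2023), which expresses the privacy curve of a mechanism as an integral along a vertical line in the complex plane. The earlier proofs known to us rest on Fourier or Laplace inversion, or on the residue theorem. Ours sums two geometric series, reads off one coefficient, and applies one Lipschitz bound. Taking an expectation then gives the theorem in full, with no regularity assumption on the distribution of the privacy loss.

## 1. Introduction

The differential privacy (DP) guarantees of a mechanism are summarized by its *privacy curve* $\delta_L(\varepsilon)$, an expectation involving a privacy loss random variable $L$. Under composition, independent privacy losses add and their moment-generating functions $M_L$ multiply. A formula recovering $\delta_L$ from $M_L$ is therefore a natural starting point for privacy accounting.

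The main theorem of Alghamdi et al. (2023, Theorem 3.1) supplies such a formula. Together with a change-of-measure identity, it asserts that for every $t>0$,

$$\delta_L(\varepsilon)=\frac{1}{2\pi i}\int_{t-i\infty}^{t+i\infty}\frac{M_L(z)\,e^{-z\varepsilon}}{z(z+1)}\,dz. \tag{1}$$

Their saddle-point accountant approximates this integral at a well-chosen $t$.

The existing routes to (1) each import a substantial theorem. Alghamdi et al. split the law of $L$ into an absolutely continuous part and a discrete part, and treat these by Parseval's identity and Fourier inversion, respectively. Chourasia et al. (2024) relate the privacy curve to Rényi divergences through the Laplace transform and its inverse.

The shortest arguments we know come from outside DP. They first establish a deterministic version of (1) and then apply Fubini's theorem. In option pricing, the deterministic identity is obtained by Laplace or Fourier inversion (Hubalek et al., 2006; Eberlein et al., 2010, Theorem 2.2). In number theory, it is a variant of Perron's formula, proved by residues (Apostol, 1976, Chapter 13, Lemma 3).

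We keep the Fubini step of these closest works and simplify the proof of the deterministic identity, where all the difficulty lies. The resulting argument:

1) uses no inversion theorem, no $L^2$ theory, and no form of Cauchy's theorem;

2) handles all distributions of $L$, and both signs of $L-\varepsilon$, in one computation; and

3) needs $M_L$ to be finite only at the chosen $t$.

**A brief overview of the proof.** With $\varphi(x)=(1-e^{-x})^+$, the privacy curve is $\mathbb E[\varphi(L-\varepsilon)]$. There are three steps.

1) Sample $\varphi$ on a grid $h\mathbb Z$ containing $x$. The generating function of the samples is a difference of two geometric series, and averaging over one period, of length $2\pi/h$, extracts $\varphi(x)$ exactly.

2) This generating function, multiplied by $h$, equals $1/(z(z+1))+O(h^2)$ uniformly over the period. Replacing it by $1/(z(z+1))$ therefore costs only $O(h)$.

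3) Let $h\to0$, set $x=L-\varepsilon$, and take expectations.

The ingredients are classical. Coefficient extraction with a geometric-series kernel is standard for lattice tail probabilities (Daniels, 1987), and Su et al. (2026) use lattice Fourier methods for exact privacy accounting. Passing from discrete to continuous inversion is also an old idea; see de Piro (2013) for one version. Our contribution is the observation that, for this $\varphi$, the cancellation in step 2 reduces that passage to a single uniform estimate. We know of no earlier source for this argument, although for so classical an identity one may exist.

Section 2 fixes definitions, Section 3 states the results, and Section 4 compares the proof with its predecessors. The complete proof occupies Appendices A and B.

## 2. Preliminaries

### 2.1. Notation

We write $a^+\triangleq\max(a,0)$ and $\varphi(x)\triangleq(1-e^{-x})^+$. A real random variable $L$ has law $P_L$ and moment-generating function $M_L(z)\triangleq\mathbb E[e^{zL}]$. If $M_L(t)<\infty$, then $M_L$ is defined on the whole line $z=t+is$, $s\in\mathbb R$, because $|e^{zL}|=e^{tL}$. Integrals along this line are ordinary integrals in $s$:

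$$\frac1{2\pi i}\int_{t-i\infty}^{t+i\infty}g(z)\,dz\triangleq\frac1{2\pi}\int_{\mathbb R}g(t+is)\,ds .$$

Alghamdi et al. set $K_L\triangleq\log M_L$ and $F_\varepsilon(z)\triangleq K_L(z)-z\varepsilon-\log z-\log(1+z)$. For any choice of the logarithms,

$$e^{F_\varepsilon(z)}=\frac{M_L(z)\,e^{-z\varepsilon}}{z(z+1)}. \tag{2}$$

At a zero of $M_L$, we take (2) as the definition of its left-hand side.

### 2.2. Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$ for all neighboring datasets $D,D'$ and all events $E$.

**Definition 2.1.** The *privacy loss random variable* (PLRV) of two equivalent probability measures $P,Q$ is $L\triangleq\log\frac{dP}{dQ}(X)$, where $X\sim P$. The *privacy curve* of any real random variable $L$ is

$$\delta_L(\varepsilon)\triangleq\mathbb E\big[(1-e^{\varepsilon-L})^+\big]=\mathbb E[\varphi(L-\varepsilon)].$$

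If $(P,Q)$ is a dominating pair for $\mathcal M$ (Zhu et al., 2022), then $\mathcal M$ is $(\varepsilon,\delta_L(\varepsilon))$-DP for all $\varepsilon\ge0$. This fact motivates the definition but is not used below.

### 2.3. Exponential Tilting

**Definition 2.2.** If $M_L(t)<\infty$, the *exponential tilting* of $L$ with parameter $t$ is a random variable $\tilde L$ with law $dP_{\tilde L}(x)=e^{tx}\,dP_L(x)/M_L(t)$.

### 2.4. Assumptions

We make one assumption.

**Assumption 2.3.** $L$ is a real random variable, and $t>0$ satisfies $M_L(t)<\infty$.

*Remark 2.4.* Alghamdi et al. take $L$ to be a PLRV with $M_L(t)<\infty$ for all $t>0$ (their Assumption 2.5). For (1), they also require $P_L$ to be the sum of a discrete measure and a measure whose density satisfies a weighted square-integrability condition (their Assumption 2.6). Their hypotheses imply ours at every $t>0$.

## 3. Representations of the Privacy Curve

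We state the deterministic identity first and then the theorem that follows from it.

### 3.1. A Scalar Identity

**Lemma 3.1.** *For every $t>0$ and $x\in\mathbb R$,*

$$(1-e^{-x})^+=\frac1{2\pi i}\int_{t-i\infty}^{t+i\infty}\frac{e^{zx}}{z(z+1)}\,dz. \tag{3}$$

*Proof.* Given in Appendix A. □

### 3.2. The Contour-Integral Formula

**Theorem 3.2.** *Under Assumption 2.3, let $\tilde L$ be the exponential tilting of $L$ with parameter $t$. For every $\varepsilon\in\mathbb R$,*

$$\delta_L(\varepsilon)=M_L(t)\,\mathbb E\Big[e^{-t\tilde L}\big(1-e^{\varepsilon-\tilde L}\big)^+\Big] \tag{4}$$

*and*

$$\delta_L(\varepsilon)=\frac1{2\pi i}\int_{t-i\infty}^{t+i\infty}e^{F_\varepsilon(z)}\,dz, \tag{5}$$

*where the integral converges absolutely.*

*Proof.* Given in Appendix B. □

*Remark 3.3.* By Remark 2.4, this contains both assertions of Theorem 3.1 of Alghamdi et al. (2023). We claim no novelty for the weaker hypothesis, which the argument of Eberlein et al. (2010) also allows.

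## 4. Comparison with Earlier Proofs

Any proof of the theorem also proves Lemma 3.1, even when restricted to the original hypotheses and to $\varepsilon\ge0$. To see this, let $J(x)$ be the right-hand side of (3). For the PLRV $L=0$, formula (5) says that $J$ vanishes on $(-\infty,0]$. For $x>0$, randomized response has a PLRV equal to $x$ with probability $p=e^x/(1+e^x)$ and to $-x$ otherwise. Formula (5) at $\varepsilon=0$ then reads

$$p\,\varphi(x)=p\,J(x)+(1-p)\,J(-x),$$

so $J(x)=\varphi(x)$.

Quoting Perron's formula or an inversion theorem for (3) gives a shorter text than ours, but the quoted result then carries the whole content of the theorem. We therefore compare the arguments with that content included.

| Proof | Theorems imported for the inversion | Remaining work |
|---|---|---|
| Alghamdi et al. (2023) | Parseval's identity and Fourier inversion | Decompose $P_L$, carry the decomposition and an $L^2$ bound through the tilt, compute a Fourier transform, treat each part |
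| Eberlein et al. (2010) | Fourier inversion | Compute the transform of $e^{-tx}\varphi(x)$ and check the hypotheses of inversion |
| Apostol (1976), for (3) | Cauchy's theorem and the residue theorem | Choose a contour for each sign of $x$, bound both arcs, compute two residues |
| This paper | None | Sum two geometric series, integrate term by term, apply one Lipschitz bound |

The last three routes end with the same application of Fubini's theorem.

Appendix A does not reproduce the proof of either imported tool. The usual proof of Fourier inversion introduces a summability kernel, computes its transform, exchanges a double integral, and justifies a limit on each side (Rudin, 1987, Chapter 9). The residue proof requires Cauchy's theory and leaves the line of integration. Our argument stays on that line, and the error in its passage to the limit is bounded directly by a constant times $h$.

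## 5. Conclusion and Open Problems

The contour-integral formula for the privacy curve is the small-mesh limit of a coefficient formula for two geometric series. This gives a complete proof using only calculus and Fubini's theorem.

We have treated the exact representation only, and add nothing to the error analysis of the approximations built on it. The exact grid identity (7) below suggests one question in that direction. For lattice-valued privacy losses, does steepest descent give a more accurate accountant when $1/(z(z+1))$ is replaced by the periodic kernel $G_h(z)$?

## A. Two Geometric Series: Proof of Lemma 3.1

Write $z=t+is$, and take $0<h\le1/(t+1)$ with $x\in h\mathbb Z$. Such $h$ can be arbitrarily small: use $h=|x|/n$ for large $n$, or any small $h$ if $x=0$.

**Extracting a coefficient.** Since $\varphi(kh)$ equals $1-e^{-kh}$ for $k\ge1$ and vanishes for $k\le0$,

$$G_h(z)\triangleq h\sum_{k\in\mathbb Z}\varphi(kh)\,e^{-khz}=\frac{h}{e^{hz}-1}-\frac{h}{e^{hz+h}-1}. \tag{6}$$

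The series converges uniformly in $s$, being dominated by $h\sum_{k\ge1}e^{-kht}$. Because $x-kh\in h\mathbb Z$, the average of $e^{z(x-kh)}$ over $|s|\le\pi/h$ is $1$ if $kh=x$ and $0$ otherwise. Integrating term by term gives

$$\varphi(x)=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}e^{zx}\,G_h(z)\,ds. \tag{7}$$

**Refining the grid.** Consider the function

$$r(w)\triangleq\frac1{e^w-1}-\frac1w=-\,\frac{\frac1{2!}+\frac{w}{3!}+\frac{w^2}{4!}+\cdots}{1+\frac{w}{2!}+\frac{w^2}{3!}+\cdots},$$

familiar from the Euler–Maclaurin formula, where the last expression defines $r(0)$. Both power series converge everywhere, and the denominator vanishes only at the nonzero integer multiples of $2\pi i$. Hence $r$ has a bounded derivative on the rectangle $[0,1]+i[-\pi,\pi]$, and so is Lipschitz there with some absolute constant $C$.

For $|s|\le\pi/h$, both $hz$ and $hz+h$ lie in this rectangle. Using (6) and $\frac1{z(z+1)}=\frac1z-\frac1{z+1}$, we get

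$$\left|G_h(z)-\frac1{z(z+1)}\right|=h\,\big|r(hz)-r(hz+h)\big|\le Ch^2.$$

Substituting into (7),

$$\left|\varphi(x)-\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\frac{e^{zx}}{z(z+1)}\,ds\right|\le Ch\,e^{tx}.$$

The integrand no longer depends on $h$, and it is absolutely integrable over $\mathbb R$ because $|z(z+1)|\ge t^2+s^2$. Letting $h\to0$ proves (3). □

## B. Taking Expectations: Proof of Theorem 3.2

By Definition 2.2, the right-hand side of (4) is

$$\int_{\mathbb R}e^{-tx}\,\varphi(x-\varepsilon)\,e^{tx}\,dP_L(x)=\delta_L(\varepsilon).$$

For (5), write $z=t+is$ and note that

$$\int_{\mathbb R}\mathbb E\left|\frac{e^{z(L-\varepsilon)}}{z(z+1)}\right|ds\le M_L(t)\,e^{-t\varepsilon}\int_{\mathbb R}\frac{ds}{t^2+s^2}<\infty.$$

We may therefore set $x=L-\varepsilon$ in (3), take expectations, and apply Fubini's theorem:

$$\delta_L(\varepsilon)=\mathbb E[\varphi(L-\varepsilon)]=\frac1{2\pi}\int_{\mathbb R}\frac{M_L(z)\,e^{-z\varepsilon}}{z(z+1)}\,ds.$$

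The integral converges absolutely by the same bound, and by (2) it is the right-hand side of (5). □
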